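# Abs-Normal NLPs and MPCCs: The Size of Reformulations that Preserve Guignard's Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every nonlinear program in abs-normal form has a counterpart Mathematical Program with Complementarity Constraints (MPCC) of linear size, and Abadie's qualification carries over to it. We study the size an MPCC must have if Guignard's qualification is to carry over. We admit all local $C^1$ reformulations that lose no tangent direction at the point of interest. If each tangent direction may have at most $r$ lifts, with $r$ fixed, the worst-case size is $2^{\Theta(N)}$, where $N$ counts the variables, switching variables and constraints of the given problem. The lower bound holds for polynomial problems that satisfy Guignard's kink qualification at every feasible point. It follows by a reduction to a known bound on the extension complexity of stable set polytopes. Without a bound on the number of lifts, we consider rational first order data, measured in bits. Reformulations of polynomial length then always exist if and only if $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

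**Keywords.** Abs-normal form, MPCCs, Guignard constraint qualification, reformulations, extension complexity

**MSC.** 90C30, 90C33, 90C46, 90C60

## 1 Introduction

We consider non-smooth optimization problems in abs-normal form,
$$
\min_{t,z} f(t)\quad\text{s.t.}\quad c_{\mathcal E}(t,|z|)=0,\quad c_{\mathcal I}(t,|z|)\ge0,\quad c_{\mathcal Z}(t,|z|)=z, \tag{I-NLP}
$$
with $t\in\mathbb R^n$, switching variables $z\in\mathbb R^s$, $m_1$ equations and $m_2$ inequalities. All functions are $C^1$ on open domains. The matrix $\partial_2c_{\mathcal Z}$ is strictly lower triangular, so the last equation determines $z=z(t)$. We call $N=n+s+m_1+m_2$ the *order* of the problem. The set of all $t$ for which $(t,z(t))$ is feasible is denoted by $F$.

**Definition 1.1 (Cones and Kink Qualifications, see [8]).** Let $\hat t\in F$.

- $T$ is the Bouligand tangent cone to $F$ at $\hat t$, and $K=\operatorname{cl}\operatorname{conv}T$.
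- $L\supseteq T$ consists of the directions in which the directional derivative of $c_{\mathcal E}(t,|z(t)|)$ vanishes and those of the active components of $c_{\mathcal I}(t,|z(t)|)$ are nonnegative.

The tangent cone and the abs-normal-linearized cone of (I-NLP) are the graphs of the piecewise linear map $z'(\hat t;\cdot)$ over $T$ and over $L$. *Abadie's kink qualification (AKQ)* requires these graphs to agree. *Guignard's kink qualification (GKQ)* requires their dual cones to agree.

Fixing the signs of the active switching variables writes $L$ as a union of at most $2^s$ polyhedral cones. Each is given by equations and at most $s+m_2$ inequalities. Testing GKQ with vectors $(\omega,0)$ therefore gives
$$
K=\operatorname{conv}L, \tag{1}
$$
and this cone is polyhedral. If $z(t)$ is linear, then GKQ is equivalent to (1), and AKQ is equivalent to $T=L$.

### Literature

The abs-normal form is due to Griewank [5]. Hegerhorst-Schultchen, Kirches and Steinbach [7, 8] compare (I-NLP) with its *counterpart MPCC*, obtained by substituting $z=u-v$ and $|z|=u+v$ with $0\le u\perp v\ge0$. They conclude that the two problem classes essentially coincide. In [8] they prove that AKQ is equivalent to MPCC-ACQ and that MPCC-GCQ implies GKQ. They leave the converse of the latter open and expect it to fail. MPCC-GCQ is the standard weak assumption under which minimizers of MPCCs are M-stationary [3, 6].

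A counterexample to that converse would concern a single substitution. It would leave open whether a better MPCC of similar size preserves Guignard's qualification. We know of no earlier lower bound for this question.

Our notion of reformulation is modeled on the conditions of Levin, Kileel and Boumal [11] for smooth parametrizations. Restricted extensions of polytopes were studied by Pashkovich and Weltge [14], who forbid hidden vertices, and by Kaibel and Walter [9], who derive lower bounds from adjacency. Fiorini, Rothvoß and Tiwary [2] bound extension complexity using algebraically independent coordinates. The dimension count that we apply to radicals goes back to Shoup and Smolensky [17]; see also Lokam [12]. Bounds for stable set polytopes are taken from Pelleriti and Pokutta [15] and from Göös, Jain and Watson [4].

### Contributions

We allow arbitrary auxiliary variables and $C^1$ constraints, provided that the feasible set near $\hat t$ and all tangent directions at $\hat t$ are represented. The *multiplicity* of a reformulation is the largest number of lifts of a tangent direction. The counterpart MPCC has multiplicity one.

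1. For each fixed $r$, we construct polynomial abs-normal NLPs that satisfy GKQ everywhere and AKQ everywhere except at one point. At that point, every reformulation of multiplicity at most $r$ that satisfies MPCC-GCQ has $2^{\Omega(N)}$ inequality and complementarity constraints. No complexity assumption is used.
2. Under GKQ, size $4^N$ always suffices, even with multiplicity one. For the problems in item 1, multiplicity $2^r$ permits linear size.
3. For arbitrary multiplicity and rational first order data, GKQ can always be turned into MPCC-GCQ with polynomial growth in the bit length of these data if and only if $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

The general upper bounds are existence statements at one point. They do not limit the cost of finding or evaluating the new constraint functions.

### Structure

Section 2 defines reformulations and translates MPCC-GCQ into polyhedral terms. Section 3 constructs the hard problems. Bounded multiplicity is treated in Section 4 and arbitrary multiplicity in Section 5. Section 6 concludes.

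## 2 MPCC Reformulations

In this section we fix the class of reformulations. We then give a necessary condition and a sufficient condition for MPCC-GCQ.

### 2.1 Size and Multiplicity

Consider a problem with $C^1$ data in any finite number of variables,
$$
\min_\xi f(\pi(\xi))\quad\text{s.t.}\quad g(\xi)=0,\quad h(\xi)\ge0,\quad 0\le u(\xi)\perp v(\xi)\ge0. \tag{MPCC}
$$
Let $F'$ be its feasible set and $T'$ the tangent cone at $\hat\xi\in F'$. A complementarity pair is *degenerate* if both members vanish at $\hat\xi$.

The rows of the matrix $E$ are the gradients at $\hat\xi$ of $g$ and of the vanishing member of each non-degenerate pair. The rows of $H$ are the gradients of the active components of $h$ and of both members of each degenerate pair. Let $D$ be the resulting set of disjoint pairs of row indices of $H$. The MPCC-linearized cone is
$$
L'=\{\delta: E\delta=0,\ H\delta\ge0,\ (H\delta)_i(H\delta)_j=0\text{ for }\{i,j\}\in D\}\supseteq T'.
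$$
MPCC-GCQ means $(T')^*=(L')^*$, or equivalently $L'\subseteq\operatorname{cl}\operatorname{conv}T'$.

**Definition 2.1 (Reformulation).** Let $\pi(\hat\xi)=\hat t$ and $\Pi=\pi'(\hat\xi)$. We call (MPCC), with the point $\hat\xi$, a *reformulation* of (I-NLP) at $\hat t$ if

- (R1) $\pi$ maps every sufficiently small neighborhood of $\hat\xi$ in $F'$ onto a neighborhood of $\hat t$ in $F$;
- (R2) $\Pi T'=T$.

Its *size* is the number $m$ of rows of $H$. Its *multiplicity* is $\sup_{d\in T}|\{\delta\in T':\Pi\delta=d\}|$. MPCC-GCQ for a reformulation always refers to $\hat\xi$.

**Remark 2.2.** By (R1), $\hat t$ is a local minimizer exactly if $\hat\xi$ is one. By (R2), the same holds for the absence of tangent descent directions. Our lower bounds use only (R2). Variables and equations do not count towards the size. By the homeomorphisms in [8, Section 3.1], the counterpart MPCC is a reformulation of multiplicity one and size at most $m_2+2s$.

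### 2.2 MPCC Cones

**Definition 2.3 (MPCC Cone).** A matrix $M$ and a set $D$ of disjoint index pairs define the *MPCC cone*
$$
\Gamma=\{\lambda\in\mathbb R^m_+: M\lambda=0,\ \lambda_i\lambda_j=0\text{ for }\{i,j\}\in D\}.
$$
A *branch* is obtained by setting one chosen coordinate of each pair to zero. A *generator* is an element of $\Gamma$ that spans an extreme ray of $\mathbb R^m_+\cap\ker M$.

Branches are faces of $\mathbb R^m_+\cap\ker M$. Hence each element of a branch is a sum of generators lying in that branch.

For example, let $S=\{a\in\{0,1\}^\ell:Ca=\bar c\}$. With the abbreviation $\tau=A_1+A'_1$, the conditions
$$
0\le A\perp A'\ge0,\qquad A+A'=\tau\mathbf 1,\qquad CA=\tau\bar c
$$
define an MPCC cone $\Gamma(S)\subseteq\mathbb R^{2\ell}$. It is the union of the rays through $(a,\mathbf 1-a)$, $a\in S$.

We use a standard fact. If a closed cone $\mathcal C$ lies in a pointed closed convex cone $\mathcal K$, then $\operatorname{conv}\mathcal C$ is closed. Consequently,
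$$
\text{an extreme ray of }\mathcal K\text{ that lies in }\operatorname{cl}\operatorname{conv}\mathcal C\text{ lies in }\mathcal C. \tag{2}
$$

**Lemma 2.4 (Necessary Condition).** *Let $K$ be pointed, and consider a reformulation of size $m$ that satisfies MPCC-GCQ. There are an MPCC cone $\Gamma$, given by $M\in\mathbb R^{m\times m}$ and $D$, and a matrix $R\in\mathbb R^{n\times m}$ with the following properties.*

- *(a) $T\subseteq R\Gamma\subseteq K$.*
- *(b) $R$ maps every generator into $T$.*
- *(c) If the multiplicity is at most $r<\infty$, then no generator is mapped to $0$, and each $d\in T$ is the image of at most $r$ generators.*
- *(d) If $E,H,\Pi$ are rational, then $M$ and $R$ can be computed from them in polynomial time.*

*Proof.* Choose $M$ with $\ker M=H(\ker E)$, so that $\Gamma=HL'$. MPCC-GCQ and (R2) give $T\subseteq\Pi L'\subseteq K$. The subspace $\ker E\cap\ker H$ lies in $L'$ and $K$ is pointed, so $\Pi$ vanishes on it. Thus $\Pi=RH$ on $\ker E$ for some $R$. This proves (a), and (d) follows by Gaussian elimination.

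The closed cone $\mathcal C=\operatorname{cl}(HT')$ lies in $\mathbb R^m_+\cap\ker M$, and MPCC-GCQ gives $\Gamma\subseteq\operatorname{cl}\operatorname{conv}\mathcal C$. By (2), all generators lie in $\mathcal C$. Since $T$ is closed, $R\mathcal C\subseteq T$. This proves (b).

If the multiplicity is finite, the cone $T'$ meets $\ker\Pi$ only in $0$. It then meets $\ker H$ only in $0$, so $HT'$ is closed. Each generator is therefore of the form $\lambda=H\delta$ with $0\ne\delta\in T'$, and $R\lambda=\Pi\delta\neq0$. Distinct generators have distinct $\delta$, which proves (c). ∎

For the sufficient condition, let $W$ be the lineality space of $K$ and $P$ the orthogonal projector onto $W^\perp$. The cone $K_0=PK=K\cap W^\perp$ is pointed.

**Lemma 2.5 (Sufficient Condition).** *Let GKQ hold at $\hat t$. Let $\Gamma\subseteq\mathbb R^m$ be an MPCC cone with data $M,D$, let $\Lambda\subseteq\Gamma$ be a closed cone, and let $R$ be a matrix with $R\Lambda=K_0$. Suppose that $\operatorname{conv}\Gamma$ is the conic hull of finitely many $\lambda^j\in\Lambda$ such that*

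- *$R\lambda^j$ spans an extreme ray of $K_0$, and*
- *$R$ maps neighborhoods of $\lambda^j$ in $\Lambda$ to neighborhoods of $R\lambda^j$ in $K_0$.*

*Then there is a reformulation of size $m+2n$, with $|D|$ complementarity pairs, that satisfies MPCC-GCQ. Up to sign, the entries of its matrices $E,H,\Pi$ are $0$, $1$ or entries of $M,P,R$. If $R$ is injective on $\Lambda$, its multiplicity is one.*

*Proof.* Assume $\hat t=0$. Since $K_0$ is pointed, there is $c\in W^\perp$ with $c^TR\lambda^j\ge\|\lambda^j\|$ for all $j$. Then
$$
\|\lambda\|\le c^TR\lambda\quad\text{for all }\lambda\in\Gamma. \tag{3}
$$
Let $Q$ be the nearest point map onto $K_0$. It is continuous and positively homogeneous, and $\|Pt-Q(t)\|=\operatorname{dist}(t,K)$. For a small closed ball $B$ around $0$, consider the compact set
$$
F'=\{(t,\lambda):t\in F\cap B,\ \lambda\in\Lambda,\ R\lambda=Q(t)\},\qquad \pi(t,\lambda)=t.
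$$
Every $t\in F\cap B$ has a lift, and (3) gives $\|\lambda\|\le\|c\|\,\|t\|$ on $F'$. This yields (R1) and, after passing to subsequences, (R2). Every $(d,\lambda)\in T'$ satisfies $\lambda\in\Lambda$ and $R\lambda=Pd$, which proves the claim on the multiplicity.

Next we describe $F'$ by constraints. With $\sup\emptyset=0$, put
$$
\varepsilon(\sigma)=\sup\Big\{\frac{\operatorname{dist}(t,K)}{\|t\|}:t\in F,\ 0<\|t\|\le\sigma\Big\},\qquad
\rho(t)=\int_0^{2\|t\|}\!\!\int_1^2\varepsilon(\theta\sigma)\,d\theta\,d\sigma.
$$
The function $\varepsilon$ is bounded and nondecreasing. It tends to $0$ as $\sigma\searrow0$, because $T\subseteq K$. The inner integral is continuous in $\sigma$. Hence $\rho$ is $C^1$, with $\rho(0)=0$, $\rho'(0)=0$ and $\rho\ge\operatorname{dist}(\cdot,K)$ on $F$. By Whitney's theorem on zero sets, $F'=\chi^{-1}(0)$ for a smooth function $\chi\ge0$, and necessarily $\chi'(0)=0$. The system
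$$
\chi(t,\lambda)=0,\qquad\lambda\in\Gamma,\qquad-\rho(t)\mathbf 1\le Pt-R\lambda\le\rho(t)\mathbf 1
$$
has feasible set $F'$ and size $m+2n$. Its linearized cone is $L'=\{(d,\lambda):\lambda\in\Gamma,\ Pd=R\lambda\}$.

To prove MPCC-GCQ, let $(\omega,\eta)\in(T')^*$. By (R2) and (3), the vector $\omega+\|\eta\|c$ lies in $T^*=K^*\subseteq W^\perp$. Hence $\omega\in W^\perp$, and on $L'$ the functional $(\omega,\eta)$ equals $\Phi(\lambda)=\omega^TR\lambda+\eta^T\lambda$. It remains to show $\Phi(\lambda^j)\ge0$ for each $j$.

By (2), $R\lambda^j\in\operatorname{cl}(PT)$. Given a compact neighborhood $U$ of $\lambda^j$ in $\Lambda$, we can therefore choose $d\in T$ with $Pd$ in the interior of $RU$ relative to $K_0$. Take $t_i\in F$ and $\tau_i\searrow0$ with $t_i/\tau_i\to d$. For large $i$ we have $Q(t_i/\tau_i)=R\mu_i$ with $\mu_i\in U$, so $(t_i,\tau_i\mu_i)\in F'$. Any accumulation point $\mu\in U$ satisfies $(d,\mu)\in T'$, and thus $\Phi(\mu)\ge0$. Shrinking $U$ gives $\Phi(\lambda^j)\ge0$. ∎

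## 3 A Family of Abs-Normal NLPs Satisfying GKQ

In this section we attach an abs-normal NLP to a graph $G$ and an integer $k\ge2$. Its feasible set consists of the extreme rays of a complicated polyhedral cone, together with additional rays in low-dimensional faces. The additional rays do not affect GKQ. Many of them are irrational, and a small MPCC cone can have only few of these as images of generators.

### 3.1 A Binary Encoding of Stable Sets

**Lemma 3.1.** *Let $G$ have $\kappa\ge1$ vertices and $\kappa'$ edges. For some $\ell=O_k(\kappa+\kappa')$, there are a set $S=\{a\in\{0,1\}^\ell:Ca=\bar c\}$ given by at most $\ell$ integer equations, a subset $V\subseteq S$, and a function $\beta(a)=1+b^Ta$ with $b\in\mathbb Z^\ell_{\ge0}$ such that:*

- *(S1) Projection to the first $\kappa$ coordinates maps $S$ onto, and $V$ bijectively onto, the incidence vectors of the stable sets of $G$.*
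- *(S2) The values of $\beta$ on $V$ are distinct primes.*
- *(S3) If $Y\subseteq S$, $|Y|\le k$ and $a\in S\setminus Y$, then some coordinate equals $1$ on $a$ and $0$ on all of $Y$.*

*Proof.* Take a bit $a_i$ for each vertex and a bit $a_{ij}$ for each edge, subject to $a_i+a_j+a_{ij}=1$. Add $2\kappa$ free bits, and let $\beta$ be one plus the number they encode. Call the solution set $S_0\subseteq\{0,1\}^{\ell_0}$. There are at least $2^\kappa$ primes up to $4^\kappa$, so we can choose $V_0\subseteq S_0$ satisfying (S1) and (S2).

For (S3) we append a code of large distance with its symbols written in unary, as in the superimposed codes of Kautz and Singleton [10]. Let $B=4^k$ and $J=2\ell_0$. Choose $w_0,\dots,w_{\ell_0}$ independently and uniformly from $\{0,\dots,B^J-1\}$. The *word* of $a\in S_0$ consists of the $J$ digits in base $B$ of $w_0+\sum_iw_ia_i$ modulo $B^J$.

The words of two distinct points are independent and uniform. They agree in at least $J/k$ positions with probability at most $2^JB^{-J/k}=4^{-\ell_0}$. There are fewer than $4^{\ell_0}$ pairs of points. Hence we can fix $w$ so that the words of any two distinct points agree in fewer than $J/k$ positions.

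Append bits $h_{jd}$ for $0\le j<J$, $0\le d<B$, and bits $o_i$ for $0\le i<\ell_0$, subject to
$$
\sum_dh_{jd}=1\quad\text{for all }j,\qquad
w_0+\sum_iw_ia_i=\sum_{j,d}dB^jh_{jd}+B^J\sum_i2^io_i.
$$
Each point of $S_0$ has exactly one extension. Let $S$ and $V$ be the sets of extensions of $S_0$ and $V_0$. In (S3), there is a position $j$ at which the digit $d$ of $a$ differs from the digits of all elements of $Y$. The coordinate $h_{jd}$ has the required property. ∎

### 3.2 The Problem and Its Cones

Let $\Delta=2^k-1$ and $t=(\tau,x,y)\in\mathbb R\times\mathbb R^\ell\times\mathbb R$. For $0\le j\le\Delta$, write $j=\sum_{l=1}^k2^{l-1}\operatorname{bit}_l(j)$ in binary. For $l=1,\dots,k$ and $i=1,\dots,\ell$, define
$$
A^l_i(t)=\sum_{j=1}^{\Delta}\big(\operatorname{bit}_l(j)-\operatorname{bit}_l(j-1)\big)\,\frac{|x_i-(j-1)\tau|-|x_i-j\tau|+\tau}{2}
$$
and $\beta_l(t)=\tau+b^TA^l(t)$. For $\tau\ge0$, the fraction equals $\tau$ if $x_i\ge j\tau$, and it equals $0$ if $x_i\le(j-1)\tau$. Thus $x_i=j\tau$ implies $A^l_i(t)=\tau\operatorname{bit}_l(j)$.

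**Definition 3.2 (The Problem NLP$(G,k)$).** For an arbitrary smooth objective, NLP$(G,k)$ has the constraints
$$
|\tau|=\tau,\qquad|y|=y,\qquad\sum_{j=0}^{2\Delta}(-1)^j|2x_i-j\tau|=\Delta\tau\quad(1\le i\le\ell), \tag{4}
$$
$$
CA^l(t)=\tau\bar c\quad(1\le l\le k), \tag{5}
$$
$$
\tau\Big[\big(y+\beta_1(t)\big)^k-\prod_{l=1}^k\beta_l(t)\Big]=0. \tag{6}
$$
The switching variables are $\tau$, $y$ and all $2x_i-j\tau$ with $0\le j\le2\Delta$.

The problem has no inequalities, its order is $O_k(\kappa+\kappa')$, and $z(t)$ is linear. After clearing denominators, the constraints are integer polynomials in $(t,|z|)$ of degree at most $k+1$.

For a tuple $\mathbf a=(a^1,\dots,a^k)\in S^k$, put
$$
x(\mathbf a)=\sum_l2^{l-1}a^l,\qquad
\gamma(\mathbf a)=\Big(\prod_l\beta(a^l)\Big)^{1/k}-\beta(a^1),\qquad
p(\mathbf a)=(1,x(\mathbf a),\gamma(\mathbf a)).
$$
The vector $x(\mathbf a)$ determines $\mathbf a$. Call $\mathbf a$ *admissible* if $\gamma(\mathbf a)\ge0$. This holds whenever $a^1$ minimizes $\beta$ among the entries. Constant tuples give the points $q_a=p(a,\dots,a)=(1,\Delta a,0)$. Finally, let $e_y=(0,0,1)$.

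**Lemma 3.3 (Kink Qualifications for NLP$(G,k)$).** *The set $F$ is the union of the rays through $e_y$ and through $p(\mathbf a)$ for admissible $\mathbf a$. At the origin GKQ holds, $T=F$, and $K\subseteq\mathbb R^n_+$ is the conic hull of $e_y$ and all $q_a$, $a\in S$. At every other feasible point AKQ holds.*

*Proof.* For $\tau\ge0$, the difference of the two sides of the last equation in (4) is $2\operatorname{dist}(x_i,\{0,\tau,\dots,\Delta\tau\})$. Hence the solution set of (4) and (5) is
$$
L_0=\{(\tau,\tau x(\mathbf a),y):\tau\ge0,\ y\ge0,\ \mathbf a\in S^k\}.
$$
On the piece belonging to $\mathbf a$, the left side of (6) is
$$
\Psi(\tau,y)=\tau\Big[(y+\tau\beta(a^1))^k-\tau^k\prod_l\beta(a^l)\Big].
$$
It vanishes there exactly if $\tau=0$ or $y=\tau\gamma(\mathbf a)$. This gives $F$, and $T=F$ at the origin.

Constraints (4) and (5) are positively homogeneous of degree one, and (6) is positively homogeneous of degree $k+1$. Therefore $L=L_0$ at the origin. Since
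$$
(1,x(\mathbf a),0)=\Delta^{-1}\sum_l2^{l-1}q_{a^l},
$$
both $T$ and $L$ have the stated conic hull. Thus (1) holds, and so does GKQ.

Now let $0\ne t\in F$, and let $d$ be a linearized direction at $t$. Since (4) and (5) are piecewise linear, $t+\epsilon d\in L_0$ for small $\epsilon>0$.

If $t=\tau p(\mathbf a)$, then $d$ lies in the plane spanned by $t$ and $e_y$. We have $\partial_y\Psi>0$ at $t$, and $\Psi$ vanishes along $\mathbb Rt$. The linearization of (6) therefore forces $d\in\mathbb Rt$.

If $t=ye_y$, the linearization of (6) is $y^k\delta\tau=0$. Hence $\delta\tau=0$, then $\delta x=0$, and again $d\in\mathbb Rt$.

In both cases $d$ is tangent to $F$. ∎

## 4 Reformulations of Bounded Multiplicity

In this section we determine the worst-case size for each fixed multiplicity, up to the constant in the exponent.

### 4.1 The Lower Bound

The first lemma passes from small sets of vectors in a common branch to a large one. It depends on the fact that complementarity couples only two coordinates at a time.

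**Lemma 4.1 (Selection of a Branch).** *Let $\Gamma\subseteq\mathbb R^m$, $m\ge1$, be an MPCC cone and $U$ a finite set. For each $a\in U$, let $\lambda^1(a),\dots,\lambda^r(a)\in\Gamma$. Say that a branch serves $a$ if it contains one of these $r$ vectors. If every subset of $U$ with at most $2^r$ elements is served by a single branch, then some branch serves at least $|U|/m^{r-1}$ elements.*

*Proof.* We use induction on $r$. Put $U_i=\{a\in U:\lambda^r_i(a)>0\}$.

Let $r=1$. For $\{i,j\}\in D$, an element of $U_i$ and an element of $U_j$ cannot be served together. So one of the two sets is empty. Setting the corresponding coordinate of each pair to zero gives a branch that serves all of $U$.

Let $r\ge2$. Suppose first that each pair in $D$ contains an index $i$ with $|U_i|\le|U|/m$. Set these coordinates to zero. Since $|D|\le m-1$, the resulting branch contains $\lambda^r(a)$ for at least $|U|/m$ elements $a$.

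Otherwise there is $\{i,j\}\in D$ with $|U_i|,|U_j|>|U|/m$. We claim that $U_i$ or $U_j$ satisfies the hypothesis for the vectors $\lambda^1,\dots,\lambda^{r-1}$. If not, there are $Y_i\subseteq U_i$ and $Y_j\subseteq U_j$, each with at most $2^{r-1}$ elements, neither of which can be served by one branch without using $\lambda^r$. A branch serving $Y_i\cup Y_j$ then contains a vector with positive $i$th coordinate and a vector with positive $j$th coordinate. This is impossible, so the claim holds and induction completes the proof. ∎

The *extension complexity* $\operatorname{xc}$ of a polytope is the least number of facets of a polytope that maps linearly onto it. Let $\operatorname{STAB}(G)$ be the convex hull of the incidence vectors of the stable sets of $G$.

We also use Besicovitch's theorem [1]: for distinct primes $p_1,\dots,p_l$, the positive numbers $\prod_ip_i^{e_i/k}$ with integers $0\le e_i<k$ are linearly independent over $\mathbb Q$.

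**Theorem 4.2 (Size Bounds Extension Complexity).** *Let $r\ge1$ and $k=2^r$, and let $G$ have $\kappa\ge1$ vertices. If a reformulation of NLP$(G,k)$ at the origin has size $m$, has multiplicity at most $r$, and satisfies MPCC-GCQ, then*
$$
\operatorname{xc}(\operatorname{STAB}(G))\le2^{r+2}\,\kappa\,m^{r+1}.
$$

*Proof.* Take $\Gamma$, $M$ and $R$ from Lemma 2.4. Since $T\ne\{0\}$, we have $m\ge1$.

*Step 1: Few irrational rays come from generators.* Call a non-constant admissible tuple $\mathbf a\in V^k$ *exceptional* if $p(\mathbf a)$ is the image of a generator. Choose a maximal family $\mathbf a_1,\dots,\mathbf a_\nu$ of exceptional tuples whose sets of entries are pairwise disjoint. Let $Z\subseteq V$ be the set of all their entries. Then every exceptional tuple has an entry in $Z$. We claim that
$$
|Z|\le k\nu\le k\kappa(m^2+2m). \tag{7}
$$

Let $\vartheta_j=\big(\prod_l\beta(a_j^l)\big)^{1/k}$. By (S2), and because $\mathbf a_j$ is not constant, each prime in this product has an exponent between $1$ and $k-1$. Different $j$ involve disjoint sets of primes. By Besicovitch's theorem, the $2^\nu$ numbers $\prod_{j\in I}\vartheta_j$ with $I\subseteq\{1,\dots,\nu\}$ are linearly independent over $\mathbb Q$.

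Let $\zeta\in\mathbb R^{m^2+2m}$ list the entries of $M$ and of the rows $R_\tau,R_y$ of $R$. The columns of $M$ indexed by the support of a generator have a one-dimensional kernel. By Cramer's rule, each generator is thus proportional to a vector whose entries are zero or signed minors of $M$, where the empty minor is $1$.

If $R\lambda=p(\mathbf a_j)$, then $\vartheta_j=\beta(a_j^1)+R_y\lambda/R_\tau\lambda$. It follows that
$$
\vartheta_j=\varphi_j(\zeta)/\psi_j(\zeta),\qquad\psi_j(\zeta)\ne0,
$$
for integer polynomials $\varphi_j,\psi_j$ of degree at most one in each variable. The $2^\nu$ polynomials $\prod_{j\in I}\varphi_j\prod_{j\notin I}\psi_j$ are linearly independent over $\mathbb Q$, because their values at $\zeta$ are. They have degree at most $\nu$ in each variable, so
$$
2^\nu\le(\nu+1)^{m^2+2m}.
$$
Finally, $\nu\le|V|/2\le2^{\kappa-1}$ gives $\nu+1\le2^\kappa$. This proves (7).

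*Step 2: Small subsets of $V\setminus Z$ lift to one branch.* Let $Y\subseteq V\setminus Z$ with $1\le|Y|\le k$. Choose an admissible tuple $\mathbf a$ whose set of entries is $Y$. By Lemma 2.4(a), $p(\mathbf a)$ is a sum of images of generators from one branch. By Lemma 2.4(b) and (c), each summand is a positive multiple of $e_y$ or of $p(\mathbf c)$ for an admissible $\mathbf c\in S^k$.

All summands are nonnegative. If such a tuple $\mathbf c$ had an entry outside $Y$, then (S3) would give a coordinate that is positive in $x(\mathbf c)$ and zero in $x(\mathbf a)$. Hence $\mathbf c\in Y^k$. If $\mathbf c$ were not constant, it would be exceptional without having an entry in $Z$. So all summands are multiples of $e_y$ or of points $q_a$ with $a\in Y$.

Each $a\in Y$ occurs. Indeed, by (S3), some coordinate is positive in $x(\mathbf a)$ and vanishes on $Y\setminus\{a\}$. Thus one branch contains, for every $a\in Y$, a generator with image $q_a$.

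*Step 3: Few branches cover $V\setminus Z$.* By Step 2 and Lemma 2.4(c), each $a\in V\setminus Z$ has between $1$ and $r$ generators with image $q_a$. List all of them, with repetitions if necessary, as $\lambda^1(a),\dots,\lambda^r(a)$. By Step 2, Lemma 4.1 applies to every subset of $V\setminus Z$. Apply it repeatedly to the elements not yet served. After $J=\kappa m^{r-1}$ rounds, their number is at most
$$
2^\kappa(1-m^{1-r})^J\le2^\kappa e^{-\kappa}<1.
$$
Hence there are branches $\Gamma_1,\dots,\Gamma_J$ that together serve $V\setminus Z$.

*Step 4: An extended formulation.* Consider all $(\mu^1,\dots,\mu^J,\theta)\in\Gamma_1\times\dots\times\Gamma_J\times\mathbb R^Z_+$ for which
$$
(\tau,x,y):=\sum_jR\mu^j+\sum_{a\in Z}\theta_aq_a
$$
satisfies $\tau=1$ and $y=0$. This polyhedron is bounded, since $\tau+y$ is positive on each $q_a$ and on the image of each generator. It is described by equations and at most $Jm+|Z|$ inequalities.

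Map it to the first $\kappa$ coordinates of $x/\Delta$. Since $(1,x,0)\in K$, Lemma 3.3 and (S1) show that the image lies in $\operatorname{STAB}(G)$. Every $q_a$ with $a\in V$ is attained, so the image equals $\operatorname{STAB}(G)$. With (7) we obtain
$$
\operatorname{xc}(\operatorname{STAB}(G))\le\kappa m^r+k\kappa(m^2+2m)\le4k\kappa m^{r+1}.\qquad∎
$$

Pelleriti and Pokutta [15, Main Theorem 4 with factor $\alpha=1$] prove the following. There are constants $c,d_0>0$ such that, for every sufficiently large $\kappa$, some graph $G$ with $\kappa$ vertices and maximum degree at most $d_0$ has $\operatorname{xc}(\operatorname{STAB}(G))\ge e^{c\kappa}$.

**Theorem 4.3 (Exponential Lower Bound for Fixed Multiplicity).** *For every $r\ge1$ there are $c_r>0$ and abs-normal NLPs of arbitrarily large order $N$ with the following properties.*

1. *There are no inequalities, the switching variables are linear in $t$, and $c_{\mathcal E}$ consists of integer polynomials of degree at most $2^r+1$.*
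2. *GKQ holds at all feasible points, and AKQ holds at all feasible points other than the origin.*
3. *Every reformulation at the origin that has multiplicity at most $r$ and satisfies MPCC-GCQ has size at least $2^{c_rN}$.*

*Proof.* Take NLP$(G,2^r)$ for the graphs just described. Its order is $N=\Theta_r(\kappa)$. Apply Lemma 3.3 and Theorem 4.2. ∎

**Remark 4.4.** The preprint [15] is used only here. The earlier bound $2^{\Omega(\kappa/\log\kappa)}$ for bounded-degree graphs [4] gives Theorem 4.3 with size $2^{c_rN/\log N}$.

For $r=1$ the constraints are at most cubic, and for large $N$ the counterpart MPCC is too small to satisfy MPCC-GCQ. Adding subexponentially many valid $C^1$ inequalities cannot repair it, since this changes neither its feasible set nor its multiplicity.

### 4.2 Upper Bounds

**Theorem 4.5 (Exponential Size Suffices).** *If GKQ holds at $\hat t$, then there is a reformulation of multiplicity one and size at most $2^{2s+m_2}+2n\le4^N$ that satisfies MPCC-GCQ. It has no complementarity constraints.*

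*Proof.* Each of the at most $2^s$ polyhedral pieces of $L$ is the sum of its lineality space, which lies in $W$, and of at most $2^{s+m_2}$ rays. By (1), $K_0$ has $m\le2^{2s+m_2}$ extreme rays. Let the columns of $R$ span these rays, and put $\Gamma=\mathbb R^m_+$.

Triangulate $K_0$ without adding rays. Let $\Lambda$ be the union of the coordinate faces of $\mathbb R^m_+$ that correspond to the simplicial cones of the triangulation. Then $R:\Lambda\to K_0$ is a homeomorphism. Lemma 2.5 applies with the unit vectors as $\lambda^j$. ∎

Next we show that a bound on the multiplicity is needed in Theorem 4.2.

**Theorem 4.6 (Multiplicity $k$ Permits Linear Size for NLP$(G,k)$).** *At the origin, NLP$(G,k)$ has a reformulation of size $2k\ell+1$ and multiplicity $k$ that satisfies MPCC-GCQ.*

*Proof.* Let $\Gamma=\Gamma(S)^k\times\mathbb R_+$. Write $A^l$ and $\tau_l$ for the quantities $A$ and $\tau$ in the $l$th factor, and $y$ for the last coordinate. Define the linear map
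$$
\pi=\Big(\Delta^{-1}\sum_l2^{l-1}\tau_l,\ \sum_l2^{l-1}A^l,\ y\Big).
$$
Let $F'\subseteq\Gamma$ be the union of the rays through the following vectors:

- the last unit vector, with image $e_y$;
- each vector with $(a,\mathbf 1-a)$, $a\in S$, in one factor and zeros elsewhere, with image a positive multiple of $q_a$;
- for each non-constant admissible $\mathbf a$, the vector with $(a^l,\mathbf 1-a^l)$ in the $l$th factor for all $l$ and $y=\gamma(\mathbf a)$, with image $p(\mathbf a)$.

Let $\chi$ be the product of the squared distances to the lines spanned by these vectors. The constraints $\xi\in\Gamma$ and $\chi(\xi)=0$ describe $F'$. At the origin they give $T'=F'$ and $L'=\Gamma$.

The vectors of the first two kinds have conic hull $\operatorname{conv}\Gamma$, so MPCC-GCQ holds. The rays through the $q_a$ have $k$ preimage rays each, and all other rays of $F$ have one. No ray of $F'$ is mapped to zero. This proves (R1), (R2) and the claim on the multiplicity. ∎

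## 5 Reformulations of Arbitrary Multiplicity

In this section we drop the bound on the multiplicity and count bits instead of constraints.

**Definition 5.1 (First Order Length).** The *first order data* of (I-NLP) at $\hat t$ are the signs of $z(\hat t)$ and the Jacobians of $c_{\mathcal E}$, $c_{\mathcal Z}$ and the active part of $c_{\mathcal I}$. Those of a reformulation are $E,H,\Pi$ and $D$. If the data are rational, their binary encoding length is the *first order length*.

Recall that NP/poly is the class of languages accepted by nondeterministic Boolean circuits of polynomial size. Equivalently, they are accepted in nondeterministic polynomial time with polynomial advice depending only on the input length. The inclusion $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ would collapse the polynomial hierarchy to its third level [18].

**Theorem 5.2 (Reformulations of Polynomial Length).** *The following are equivalent.*

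- *(i) Whenever (I-NLP) satisfies GKQ at a point with rational first order data, it has a reformulation there that satisfies MPCC-GCQ and has rational first order data. The first order length of the reformulation is bounded by one fixed polynomial in that of (I-NLP).*
- *(ii) $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* We start with (i) ⇒ (ii). It is NP-complete to decide whether a 3-uniform hypergraph has a *proper coloring*, that is, a 2-coloring without a monochromatic edge [13]. Fix $\kappa\ge3$. Take variables $\tau$, $x\in\mathbb R^\kappa$, and $w_I$ for each triple $I\subseteq\{1,\dots,\kappa\}$. For all $i$ and $I$, impose
$$
|w_I|=\tau,\qquad|x_i|=|x_1|,\qquad|x_1|\le\tau,\qquad\Big|\sum_{j\in I}x_j\Big|\le|x_1|+\tau-w_I. \tag{8}
$$
Identify a sign vector $w$ with the hypergraph $\{I:w_I=1\}$. The solutions of (8) are the nonnegative multiples of two kinds of points: $(1,w,0)$ for any sign vector $w$, and $(1,w,\theta a)$ for $0<\theta\le1$ and a proper coloring $a\in\{\pm1\}^\kappa$ of $w$. Let
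$$
X=\{(1,w,a):a\text{ is a proper coloring of }w\}\cup\{(1,w,0):w\text{ has no proper coloring}\}.
$$
Add to (8) the equation stating that the product of the squared distances to the lines spanned by the points of $X$ is zero. Its derivative vanishes at the origin. There, $T=F$ is the union of the rays through $X$, and $L$ is the solution set of (8).

If $a$ is a proper coloring, so is $-a$. Hence (1) holds, and GKQ follows because the switching variables are linear. The cone $K$ is pointed, and the first order length is polynomial in $\kappa$. By (i) and Lemma 2.4, we obtain $M,D,R$ of polynomial length. We claim that
$$
w\text{ has no proper coloring}\iff\text{some generator is mapped to }(1,w,0).
$$
The implication "⇐" is Lemma 2.4(b). For "⇒", note that $w$ is a vertex of the cube and that $(1,w,0)$ is the only point of $X$ above it. It therefore spans an extreme ray of $K$. By Lemma 2.4(a) it is a sum of images of generators, all of which lie in $K$. One of them must be a positive multiple of $(1,w,0)$, which proves the claim.

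Now use $M,D,R$ as advice, and guess the support of the generator. We check that it contains no pair of $D$ and that the corresponding columns of $M$ have a one-dimensional kernel spanned by a positive vector. We then check that $R$ maps this vector to a positive multiple of $(1,w,0)$. All checks take polynomial time. Thus a coNP-complete problem lies in NP/poly.

We turn to (ii) ⇒ (i). "Polynomial" now refers to the first order length of the given problem. Each polyhedral piece of $L$ is generated by integer vectors whose entries obey a fixed polynomial bound on the number of bits [16, Chapter 10]. Let $\mathcal G$ be the set of all integer vectors in $L$ that obey this bound. By (1), $K$ is the conic hull of $\mathcal G$. Membership in $\mathcal G$ can be decided in polynomial time by forward substitution in the linearized switching equation.

The face $W$ of $K$ has a basis in $\mathcal G$, so $P$ is rational of polynomial length. If $K_0=\{0\}$, apply Lemma 2.5 with $m=0$. Assume from now on that $K_0\ne\{0\}$.

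Call $d\in\mathcal G$ *extreme* if $Pd$ spans an extreme ray of $K_0$. By Carathéodory's theorem, this holds exactly if the following two conditions are met:

- $Pd\ne0$;
- $Pd$ is not a nonnegative combination of at most $n$ vectors $Pd'$ with $d'\in\mathcal G$ and $Pd'\notin\mathbb R_+Pd$.

This is a coNP property of the input consisting of the first order data, $P$ and $d$. Encode $d$ as the difference of two nonnegative integer vectors written in binary, so that $d$ is linear in the bits. Use (ii) and fix the other inputs. We obtain a nondeterministic circuit of polynomial size that accepts exactly the encodings of extreme vectors.

We may assume that the circuit consists of NAND gates. A gate with inputs $a_i,a_j$ and output $a_l$ is expressed by $a_i+a_j+2a_l-a'=2$ with a new bit $a'$. Fixing the output to $1$ gives a set $S=\{a\in\{0,1\}^\ell:Ca=\bar c\}$ and a rational matrix $R_1$, both of polynomial length, with
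$$
R_1S=\{Pd:d\text{ extreme}\}.
$$
Put $\Gamma=\Lambda=\Gamma(S)^n$. Let $R$ map a point to $\sum_{l=1}^nR_1A^l$, where $A^l$ is the $A$-part of its $l$th factor. By Carathéodory's theorem, $R\Lambda=K_0$. The cone $\operatorname{conv}\Gamma$ is the conic hull of the vectors $\lambda$ that have some $(a,\mathbf 1-a)$, $a\in S$, in one factor and zeros elsewhere. Their images $R_1a$ span extreme rays of $K_0$.

It remains to verify the neighborhood condition of Lemma 2.5 at such a $\lambda$. Choose one element of $R_1S$ on each extreme ray of $K_0$, including $R_1a$. Let $x_i\to R_1a$ in $K_0$, and write each $x_i$ as a nonnegative combination of at most $n$ chosen elements. The coefficients are bounded because $K_0$ is pointed. By extremality, the coefficient of $R_1a$ tends to $1$ and all others tend to $0$.

Lift the term of $R_1a$ to the corresponding multiple of $\lambda$, and lift the other terms to distinct remaining factors. For large $i$, this gives $\lambda_i\in\Lambda$ with $R\lambda_i=x_i$ and $\lambda_i\to\lambda$. Lemma 2.5 now yields a reformulation of polynomial first order length. ∎

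**Remark 5.3.** Only first order data are measured on either side of Theorem 5.2. In particular, we do not claim that the polynomial added to (8) has a short description. The problems of Theorem 4.3, by contrast, are given completely by the short formulas (4)–(6).

## 6 Conclusions

Abs-normal NLPs can be converted to MPCCs at linear cost while keeping Abadie's qualification [8]. We have shown that Guignard's qualification behaves differently. For reformulations in the sense of Definition 2.1 with any fixed multiplicity, keeping it costs $2^{\Theta(N)}$ inequality and complementarity constraints in the worst case. For arbitrary multiplicity and rational data, polynomial first order length is always attainable exactly if $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

Two cases are not settled here. For NLP$(G,2^r)$, we do not know the minimal size at multiplicities strictly between $r$ and $2^r$. We also have no superpolynomial bound when both the multiplicity and the real entries of the Jacobians are unrestricted.

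## References

[1] A. S. Besicovitch, On the linear independence of fractional powers of integers, *J. London Math. Soc.* 15 (1940), 3–6.

[2] S. Fiorini, T. Rothvoß, H. R. Tiwary, Extended formulations for polygons, *Discrete Comput. Geom.* 48 (2012), 658–668.

[3] M. L. Flegel, C. Kanzow, A direct proof for M-stationarity under MPEC-GCQ for mathematical programs with equilibrium constraints, in *Optimization with Multivalued Mappings*, Springer, 2006, 111–122.

[4] M. Göös, R. Jain, T. Watson, Extension complexity of independent set polytopes, *SIAM J. Comput.* 47 (2018), 241–269.

[5] A. Griewank, On stable piecewise linearization and generalized algorithmic differentiation, *Optim. Methods Softw.* 28 (2013), 1139–1178.

[6] F. Harder, A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints, *J. Nonsmooth Anal. Optim.* 2 (2021), 6903.

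[7] L. C. Hegerhorst-Schultchen, C. Kirches, M. C. Steinbach, Relations between abs-normal NLPs and MPCCs. Part 1: Strong constraint qualifications, *J. Nonsmooth Anal. Optim.* 2 (2021); arXiv:2007.14654.

[8] L. C. Hegerhorst-Schultchen, C. Kirches, M. C. Steinbach, Relations between abs-normal NLPs and MPCCs. Part 2: Weak constraint qualifications, *J. Nonsmooth Anal. Optim.* 2 (2021), 6673; arXiv:2007.14653.

[9] V. Kaibel, M. Walter, Simple extensions of polytopes, arXiv:1311.3470.

[10] W. H. Kautz, R. C. Singleton, Nonrandom binary superimposed codes, *IEEE Trans. Inform. Theory* 10 (1964), 363–377.

[11] E. Levin, J. Kileel, N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512.

[12] S. V. Lokam, Quadratic lower bounds on matrix rigidity, in *Theory and Applications of Models of Computation*, Springer, 2006, 295–307.

[13] L. Lovász, Coverings and colorings of hypergraphs, in *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1973, 3–12.

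[14] K. Pashkovich, S. Weltge, Hidden vertices in extensions of polytopes, arXiv:1404.2752.

[15] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578, 2026.

[16] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[17] V. Shoup, R. Smolensky, Lower bounds for polynomial evaluation and interpolation problems, *Comput. Complexity* 6 (1997), 301–311.

[18] C. K. Yap, Some consequences of non-uniform conditions on uniform classes, *Theoret. Comput. Sci.* 26 (1983), 287–300.
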